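\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\sloppy
\title{Graceful Degradation versus Optimality for Multiple Descriptions of a Gaussian Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random binning attains the minimum rate of the Gaussian $K$-or-$L$ multiple description problem, but leaves a receiver of fewer than $K$ descriptions with nothing. Sub-Nyquist sampling degrades gracefully, but misses the minimum rate. We ask how gracefully an \emph{arbitrary} code of minimum rate can degrade. Assume that $2\le K<L$ and that both distortion constraints are strictly active. Let $D_1$ be the error in estimating the unit-variance source from one output of the optimal test channel. We prove that the smallest distortion from a single description is exactly $1-(1-D_1)/L$. For $K=2$ this completes the list of best distortions for every number of received descriptions. For $2\le j<K$ descriptions we give upper and lower bounds. If $j\le K-2$, the lower bound is attained up to $o(D_1)$ at high resolution with a fixed noise-shaping filter, by a code that uses the source itself as a one-time pad.
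\end{abstract}

\section{Introduction}
Sampling and random binning fail in different ways. Too few samples give an aliased signal, which is still an estimate. Too few bin indices give only an exponentially long list of candidates.

Mashiach, {\O}stergaard and Zamir \cite{MOZ} met this contrast in the $K$-or-$L$ multiple description (MD) problem. Here $L$ descriptions of equal rate must give distortion $d_K$ from any $K$ of them, and $d_L$ from all of them. For a Gaussian source the minimum rate is attained by the binning scheme of Pradhan, Puri and Ramchandran (PPR) \cite{PPR}, as Wang and Viswanath proved \cite{WV}. The sub-Nyquist scheme of \cite{MOZ} is optimal only for some of the $K$-sets. It has one advantage, noted there in passing: below $K$ descriptions it suffers only from aliasing. This suggests the benchmark
\begin{equation}\label{eq:alias}
d_j=1-\tfrac jK(1-d_K),\qquad j<K,
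\end{equation}
and a question. How much of this advantage can a code keep if it is optimal for \emph{all} the $K$-sets?

The closest earlier work is by Song, Shao and Chen \cite{SSC}, who found the best distortions of an optimal code at the levels between $K$ and $L$. Below $K$, the multilevel outer bound of Tian, Mohajer and Diggavi \cite{TMD} permits (\ref{eq:alias}); see Remark~\ref{rem:tmd}. Two other works treat the lower levels when $K$ descriptions have no excess rate over Shannon's bound. Tian and Chen \cite{TC} gave Gaussian schemes that improve on PPR. Ahmed and Wagner \cite{AW} treated a binary source with erasure distortion. They sent one segment of the source uncoded in each description, and proved this optimal for a single description in a range of $(K,L)$. We borrow this segment idea.

In this paper we take a Gaussian source with both constraints strictly active, so that noise shaping is needed. We find the best single-description distortion exactly, at every resolution and over all codes (Theorem~\ref{th:one}). The $L$ single-description estimates together can capture no more energy than \emph{one} unbinned PPR codeword. For $K=2$ this settles all the levels. For $2\le j<K$ we prove bounds (Theorem~\ref{th:many}), and for $j\le K-2$ we show that the lower bound is tight to second order at high resolution (Theorem~\ref{th:pad}). We do not determine the levels $2\le j<K$ at finite resolution.

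Section~\ref{sec:back} sets up the problem. Section~\ref{sec:one} treats one received description and Section~\ref{sec:many} treats several. Section~\ref{sec:conc} lists what remains open.

\section{The $K$-or-$L$ Problem and the PPR Channel}\label{sec:back}
We first fix notation. Logarithms are natural. The letters $T,U,S$ denote subsets of $[L]=\{1,\dots,L\}$, with $t=|T|$ and $u=|U|$, and $J$ always denotes a $K$-subset. For random vectors in $\mathbb R^n$ we put $\ip AB=\E[A^TB]/n$, with norm $\|\cdot\|$, and $\mmse(A|W)=\|A-\E[A|W]\|^2$. The Frobenius norm of a matrix is $|\cdot|$.

The source is $X\sim N(0,I_n)$. A code consists of discrete functions $C=(C_1,\dots,C_L)$ of $X$, and $d_T=\mmse(X|C_T)$. Throughout, $2\le K<L$, $0<d_L<d_K<1$, and
\begin{equation}\label{eq:regime}
\frac{d_L}{d_K}<\frac{K(1-d_L)}{L(1-d_K)}<1 .
\end{equation}
This is the region in which both constraints are strictly active.

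\textbf{PPR channel:} Define $\alpha,\beta$ and $D_0,\dots,D_L$ by
\[
1-D_t=\frac{t}{\alpha+(1-\beta)t},\qquad D_K=d_K,\quad D_L=d_L .
\]
Condition (\ref{eq:regime}) says that $0<\beta<1$, and $d_L>0$ gives $\alpha>\beta L$. The scalar test channel is $Y_i=X+V_i$, where $V$ is Gaussian with covariance $\alpha I-\beta\mathbf 1\mathbf 1^T$. The error in estimating $X$ from $t$ outputs is $D_t$. Two outputs have correlation coefficient $r=(1-\beta)(1-D_1)$. The ratio $\beta/\alpha$ fixes the noise-shaping filter of \cite{MOZ}. Put
\[
\iota_t=\frac12\ln\Big(1+\frac{(1-\beta)t}{\alpha}\Big),\qquad
\nu=\frac1{2L}\ln\frac{\alpha}{\alpha-\beta L},
\]
and $h_t=\iota_t+t\nu=h(Y_T)-\frac tLh(V)$. The minimum rate per description is $R=h_K/K$ \cite{PPR,WV}.

A sequence of codes is \emph{optimal} if $H(C_i)\le nR+o(n)$ for all $i$, $d_J\le d_K+o(1)$ for all $J$, and $d_{[L]}\le d_L+o(1)$. Let $d_j^*$ be the infimum of $\limsup\max_{|T|=j}d_T$ over optimal sequences. We write $A\approx B$ for $\|A-B\|\to0$.

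\textbf{Noisy views of the source:} Let $Z_s=sX+B_s$, where $B$ is an independent Brownian motion, and put
\[
m_T(s)=\mmse(X|C_T,Z_s),\qquad \gamma_t(s)=(1/D_t+s)^{-1}.
\]
Linear estimation from an increment of $Z_s$ shows that $1/m_T(s)-s$ is nondecreasing. Ozarow's auxiliary variable \cite{Oz} is $Z=Z_{s_0}$, with $s_0=1/\beta-1$. Direct calculation gives
\begin{gather*}
\gamma_t(s_0)=\beta-t\Phi,\qquad \Phi=\beta^2/\alpha,\\
\iota_t=\tfrac12\!\int_0^{s_0}\!(\gamma_0-\gamma_t),\qquad
L\nu=\tfrac12\!\int_{s_0}^\infty\!(\gamma_0-\gamma_L).
\end{gather*}

We use two standard identities \cite{GSV,LS}. Let $F,F'$ have finite moments, let $W$ be side information, and let $O_s=sF+B'_s$ with a fresh Brownian motion. Then
\begin{align}
\tfrac{d}{ds}I(F;O_s|W)&=\tfrac n2\mmse(F|O_s,W),\label{eq:immse}\\
\tfrac{d}{ds}\mmse(F'|O_s,W)&=-\tfrac1n\E|\Cov(F',F|O_s,W)|^2.\label{eq:filter}
\end{align}
In particular,
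\begin{equation}\label{eq:area}
\begin{split}
I(C_T;Z_s)&=\tfrac n2\textstyle\int_0^s(\gamma_0-m_T),\\
H(C_T|Z_s)&=\tfrac n2\textstyle\int_s^\infty(\gamma_0-m_T).
\end{split}
\end{equation}

Given $Z_s$ the source is white Gaussian with variance at most $1$. So the maximum entropy bound gives, for any variable $C'$,
\begin{equation}\label{eq:subg}
\|\E[X|C',Z_s]-\E[X|Z_s]\|^2\le \tfrac2nI(C';X|Z_s).
\end{equation}
Let $\rho_T(s)=\E[X|C_T,Z_s]-\E[X|Z_s]$. Draw $C'$ from the conditional law of $C_k$ given $(C_i,Z_s)$, independently of $X$. Then (\ref{eq:subg}) bounds the norm of $\E[\rho_i(s)|C_k,Z_s]$, and hence
\begin{equation}\label{eq:orth}
\ip{\rho_i(s)}{\rho_k(s)}^2\le\tfrac2nI(C_i;C_k|Z_s).
\end{equation}

\section{Receiving a Single Description}\label{sec:one}
\begin{theorem}\label{th:one}
Under (\ref{eq:regime}), every optimal sequence satisfies
\begin{equation}\label{eq:main}
\sum_{i=1}^L(1-d_{\{i\}})\le1-D_1+o(1),
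\end{equation}
and $d_T\ge D_t-o(1)$ for all $T$. There is an optimal sequence with $d_T\le 1-\frac tL(1-D_1)+o(1)$ for $t<K$ and $d_T\le D_t+o(1)$ for $t\ge K$. Consequently
\[
d_1^*=1-\frac{1-D_1}{L},\qquad d_j^*=D_j\quad(j\ge K).
\]
For $K=2$, one sequence is best at all levels at once.
\end{theorem}
The values for $j\ge K$ are due to \cite{SSC}, and reappear here as a step in the proof. As an example, take $K=2$, $L=3$, $d_2=1/5$ and $d_3=1/13$. Then $D_1=3/7$ and $d_1^*=17/21$, whereas (\ref{eq:alias}) is $3/5$.

\begin{remark}\label{rem:tmd}
The outer bound of \cite{TMD} splits $[0,\infty)$ into $L$ consecutive intervals, and integrates
\[
\psi_t(s)=\frac{1-d_t}{2t(1+s)(1+sd_t)}
\]
over the $t$-th one. Take $d_t$ as in (\ref{eq:alias}) for $t<K$, and $d_t=D_t$ otherwise. Then $\max_t\psi_t$ is $\psi_K$ below $s_0$ and $\psi_L$ above $s_0$, so the bound equals $R$. Since $(1-D_1)/L<(1-d_K)/K$, Theorem~\ref{th:one} shows that this bound is not tight.
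\end{remark}

The idea of the converse is as follows. The single-description estimates are orthogonal, and they remain orthogonal after projection on functions of $Z$. If they were functions of Gaussian vectors $Y_i$, the maximal correlation theorem would let this projection keep at most a fraction $r$ of their energy, and (\ref{eq:main}) would follow. An arbitrary code has no such $Y_i$. We therefore extract a substitute from optimality.

\subsection{What Optimality Forces}
In this subsection and the next, an optimal sequence is fixed.

\begin{lemma}\label{lem:struct}
The following hold.
\begin{enumerate}
\item[(a)] $\sum_{i\in J}H(C_i)-H(C_J)=o(n)$ for every $J$.
\item[(b)] $\sum_{i=1}^LH(C_i|Z)-H(C|Z)=o(n)$.
\item[(c)] $m_T(s_0)\to\gamma_t(s_0)$, and hence $d_T\ge D_t-o(1)$.
\item[(d)] $\E[X|C_i,Z]\approx\gamma_1(s_0)Z+y_i$, with $y_i$ a function of $C$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
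We have $m_T(s)\le(1/d_T+s)^{-1}$. So Han's inequality and (\ref{eq:area}) give the chain of \cite{WV}:
\begin{align*}
nR+o(n)&\ge\avg_iH(C_i)\ge\tfrac1K\avg_JH(C_J)\\
&\ge\tfrac1K\avg_JI(C_J;Z)+\tfrac1LH(C|Z)\\
&\ge n(\iota_K/K+\nu)-o(n)=nR-o(n).
\end{align*}
Every step is therefore tight up to $o(n)$. The second step gives (a). The sequence $t\mapsto\avg_{|T|=t}H(C_T|Z)$ is concave and vanishes at $0$. By the third step it is within $o(n)$ of its chord at the interior point $K$. So it is within $o(n)$ of its chord at $1$, which is (b).

By the last step and the monotonicity of $m_{[L]}$, we have $m_{[L]}(s)\to\gamma_L(s)$ for $s\ge s_0$. This extends to all $s\ge0$, because $1/m_{[L]}(s)-s$ is nondecreasing.

For a partition $\mathcal P$ of $[L]$, let
\[
\Psi(s)=\sum_{T\in\mathcal P}H(C_T|Z_s)-H(C|Z_s)\ge0 .
\]
By (b), $\Psi(s_0)=o(n)$, and by (\ref{eq:area}),
\[
\tfrac2n\Psi'=\sum_{T\in\mathcal P}m_T-(|\mathcal P|-1)\gamma_0-m_{[L]}.
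\]
The sum is nonincreasing in $s$, and the other terms converge to a continuous function. Integrating over short intervals on the two sides of $s_0$ shows that $\Psi'(s_0)=o(n)$.

Write $\rho_T=\rho_T(s_0)$ and $\Phi_T=\|\rho_T\|^2=\beta-m_T(s_0)$. We have shown that $\sum_{T\in\mathcal P}\Phi_T\to L\Phi$ for every partition. Hence $\Phi_T=\sum_{i\in T}\Phi_i+o(1)$, and the average of $\Phi_J$ tends to $K\Phi$. Each $\Phi_J$ is at least $K\Phi-o(1)$, so each tends to $K\Phi$. Exchanging one index of $J$, which is possible as $K<L$, gives $\Phi_i\to\Phi$. This proves (c).

By (b) and (\ref{eq:orth}), the $\rho_i$ are asymptotically orthogonal. Also $\ip{\rho_J}{\rho_i}=\Phi_i$ for $i\in J$. Expanding the norm gives $\rho_J\approx\sum_{i\in J}\rho_i$.

The linear estimator $\gamma_K(s_0)(Z+\E[X|C_J]/D_K)$ has error at most $\gamma_K(s_0)+o(1)$. By (c), it is $\approx\E[X|C_J,Z]$. Since $\E[X|Z]=\beta Z$, the vector $\sum_{i\in J}(\rho_i+\Phi Z)$ is asymptotically a function of $C$, for every $J$. The indicators of the $K$-sets span $\mathbb R^L$, so the same holds for each $\rho_i+\Phi Z$. This is (d).
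\end{IEEEproof}

The next lemma says that one description cannot concentrate its information in a subspace, even in one that depends on the data.

\begin{lemma}\label{lem:iso}
Fix $i$ and let $\Sigma_s=\Cov(X|C_i,Z_s)$. For $0\le s<s_0$,
\[
\E\big|(\gamma_1(s)I-\Sigma_s)_+\big|^2=o(n).
\]
\end{lemma}
\begin{IEEEproof}
Let $\Pi$ be an orthogonal projection determined by $(C_i,Z_s)$. Put $\lambda=s_0-s$, $b=B_{s_0}-B_s$ and $\mu=\E[X|C_i,Z]$. The vector $b$ is independent of $(X,Z_s)$ and equals $Z-Z_s-\lambda X$. The error $X-\mu$ is orthogonal to all functions of $(C_i,Z_s,Z)$. Therefore
\[
\E[(\Pi b)^T\mu]=\E[(\Pi b)^T(\mu-X)]=\lambda\,\E\tr(\Pi\Sigma_{s_0}).
\]
By Lemma~\ref{lem:struct}(d), the left side is $\lambda\gamma_1(s_0)\E\tr\Pi+o(n)$. So
\begin{equation}\label{eq:white}
\E\tr(\Pi\Sigma_{s_0})=\gamma_1(s_0)\E\tr\Pi+o(n).
\end{equation}

Now fix $0<a<\gamma_1(s)$, and let $\Pi$ project on the eigenvectors of $\Sigma_s$ with eigenvalue at most $a$. Linear estimation from $Z-Z_s$ bounds the left side of (\ref{eq:white}) by $(1/a+\lambda)^{-1}\E\tr\Pi$. This coefficient is smaller than $\gamma_1(s_0)$, so $\E\tr\Pi=o(n)$. The quantity in the lemma is at most $\E\tr\Pi+n(\gamma_1(s)-a)^2$. Let $a\uparrow\gamma_1(s)$.
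\end{IEEEproof}

\begin{remark}
Suppose that $C_i$ depends on only $k$ linear measurements of $X$. On the orthogonal complement of these, the posterior variance is $\beta>\gamma_1(s_0)$. Then (\ref{eq:white}) forces $k=n-o(n)$. In this sense every description of an optimal code is sampled at the Nyquist rate.
\end{remark}

\subsection{Proving the Converse}
Let $f_i=\E[X|C_i]$. A few hidden bits could change $f_i$ completely, so we first reveal a very noisy copy of it. This is the Gaussian form of the pinning device \cite{Mon,Eld}. Let $O_{i,v}=vf_i+B^{(i)}_v$, with independent Brownian motions, and put $g_i=\E[f_i|Z,O_{i,v}]$. We write $\E_v$ for the average over $v\in[\epsilon^2,\epsilon]$ with density $1/(v\ln(1/\epsilon))$.

\begin{lemma}\label{lem:contr}
For fixed $0<\epsilon<1$,
\[
\E_v\|g_i\|^2\le r\|f_i\|^2+\epsilon+\sqrt{\frac{s_0(2+4s_0)}{\ln(1/\epsilon)}}+o(1).
\]
\end{lemma}
\begin{IEEEproof}
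Drop the index from $f_i$ and $O_{i,v}$. Let $\mathcal G=(Z_s,O_v)$, $w(s,v)=\mmse(f|\mathcal G)$ and $P=\Cov(f|\mathcal G)$. Put $\mu_s=\E[X|C_i,Z_s]$. Since $O_v$ is generated from $C_i$, we have $\Cov(f,X|\mathcal G)=\Cov(f,\mu_s|\mathcal G)$, and
\[
Q:=\Cov(\mu_s|\mathcal G)=\Cov(X|\mathcal G)-\E[\Sigma_s|\mathcal G].
\]
Thus $Q\preceq(\gamma_0-\gamma_1)I+E_1+E_2$, where
\[
E_1=\Cov(X|\mathcal G)-\gamma_0I,\quad E_2=\E[(\gamma_1I-\Sigma_s)_+|\mathcal G].
\]
Write $\Cov(f,\mu_s|\mathcal G)=P^{1/2}\Theta Q^{1/2}$, with $\Theta$ a contraction. Its squared norm is
\[
\tr(\Theta^TP\Theta Q)\le(\gamma_0-\gamma_1)\tr P+|P|\,|E_1+E_2|.
\]
Let $k(s,v)=\E|E_1+E_2|^2/n$. Applying (\ref{eq:filter}) in both $s$ and $v$ gives
\begin{equation}\label{eq:ode}
-\partial_sw\le(\gamma_0-\gamma_1)w+\sqrt{(-\partial_vw)\,k}.
\end{equation}

To bound $k$, let $z(s)=\gamma_0(s)-\mmse(X|\mathcal G)$. By (\ref{eq:subg}),
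\[
0\le z\le\tfrac2nI(O_v;f)\le v .
\]
By (\ref{eq:filter}) and $\gamma_0'=-\gamma_0^2$, we have $\E|E_1|^2/n=z'+2\gamma_0z$. Its integral over $[0,s_0]$ is therefore at most $v(1+2s_0)$. By Jensen's inequality, Lemma~\ref{lem:iso} and bounded convergence, the integral of $\E|E_2|^2/n$ is $o(1)$, uniformly in $v$. Hence
\[
\int_0^{s_0}k\,ds\le v(2+4s_0)+o(1).
\]

Since $\exp\big(-\int_0^{s_0}(\gamma_0-\gamma_1)\big)=1-r$, inequality (\ref{eq:ode}) yields
\[
w(s_0,v)\ge(1-r)w(0,v)-\int_0^{s_0}\!\sqrt{(-\partial_vw)\,k}\,ds .
\]
Here $w(0,v)=\|f\|^2-z(0)\ge\|f\|^2-\epsilon$. Because $0\le w\le1$, we have $\E_v[-v\,\partial_vw]\le1/\ln(1/\epsilon)$. By Cauchy--Schwarz, $\E_v$ of the last integral is at most
\[
\Big(\frac{s_0}{\ln(1/\epsilon)}\Big)^{1/2}\big(2+4s_0+o(1)\big)^{1/2}.
\]
Finally, $\|g_i\|^2=\|f\|^2-w(s_0,v)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eq:main})]
Let $i\ne k$. Lemma~\ref{lem:struct}(a) and (\ref{eq:orth}) at $s=0$ give $\ip{f_i}{f_k}\to0$. By (\ref{eq:immse}) and Lemma~\ref{lem:struct}(b),
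\[
\int_0^\epsilon\|\E[f_i-g_i|Z,O_{i,v},C_k]\|^2dv\le\tfrac2nI(C_i;C_k|Z)\to0 .
\]
Further conditioning on $O_{k,v}$ changes nothing, and $f_k,g_k$ are functions of $(Z,C_k,O_{k,v})$. So $f_i-g_i$ is asymptotically orthogonal to both, on average over $v$. The same holds with $i$ and $k$ exchanged. Thus $\E_v\ip{g_i}{g_k}\to0$.

Let $p=\sum_i\|f_i\|^2$, which is the left side of (\ref{eq:main}). We have $\|\beta Z\|^2=1-\beta$ and
\[
\ip{g_i}{\beta Z}=\ip{f_i}{\beta Z}=(1-\beta)\|f_i\|^2 .
\]
By Cauchy--Schwarz,
\[
(1-\beta)p^2\le\E_v\Big\|\sum_ig_i\Big\|^2=\sum_i\E_v\|g_i\|^2+o(1).
\]
Apply Lemma~\ref{lem:contr}, pass to the limit along the sequence, and then let $\epsilon\to0$. This gives $\limsup p\le r/(1-\beta)=1-D_1$.
\end{IEEEproof}

\subsection{Achieving the Bound}
We write $\bar H$ for entropy per source sample. Part (c) of the next lemma is needed only in Section~\ref{sec:many}.

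\begin{lemma}\label{lem:quant}
Take $N$ independent uses of the PPR channel as one letter. Let finite-valued $G_1,\dots,G_L$ be obtained from $Y_1,\dots,Y_L$, respectively, through independent channels. For every $\epsilon>0$ there is a block code with indices $M_i$, each specifying a sequence of values of $(Y_i,G_i)$, such that:
\begin{enumerate}
\item[(a)] $|\bar H(M_T)-h_t|\le\epsilon$ for all $T$.
\item[(b)] Each of finitely many prescribed square-integrable estimators, applied letter by letter, exceeds its single-letter error by at most $\epsilon$.
\item[(c)] If $H(G_J)\le Nh_1$, then for every function $F$ of $G_J$, the sequence of its values has $\bar H$ within $\epsilon$ of $H(F)/N$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Below, exponents and entropies are per source sample, up to errors that vanish with the typicality parameter. Draw independent i.i.d.\ codebooks for the $(Y_i,G_i)$, of rate slightly above $h_1$. Typicality refers to the empirical means of the information densities of all subtuples, the squared errors of the estimators, and the empirical law of $(G_1,\dots,G_L)$.

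The multivariate covering lemma \cite{VKG,EK} provides a typical tuple with high probability if, for every $T$, the total rate of the codebooks in $T$ exceeds the divergence of the law of $(X,(Y_i,G_i)_{i\in T})$ from the product of its marginals. The $G_i$ do not affect this divergence, which is $t\,h(Y_1)-h(V_T)$. It is at most $th_1$ by Han's inequality. If covering fails, the encoder sends a default index. This gives (b). We include among the estimators those that attain $D_t$.

The total correlation of $Y_T$ is $th_1-h_t$. So the expected number of typical index tuples in $T$ has exponent at most $h_t$, and $\bar H(M_T)\le h_t$. Conversely, (b) and (\ref{eq:area}) give $\bar H(M_T)-\bar H(M_T|Z)\ge\iota_t$ and $\bar H(M_{[L]}|Z)\ge L\nu$. In particular $\bar H(M_i|Z)\le\nu$. By subadditivity, $\bar H(M_T|Z)\ge L\nu-(L-t)\nu$. This proves (a).

The upper bound in (c) follows from typicality. For the lower bound, count the pairs of typical tuples in $J$ that have the same $F$-sequence. The expected number of pairs that share no index has exponent at most $2h_K-H(F)/N$. For pairs that share exactly the indices in $U\ne\emptyset$, the exponent is at most $2h_K-h_u$. This is no larger, since $h_u\ge h_1\ge H(F)/N$. By Markov's inequality, one codebook satisfies all of these finitely many estimates.

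Let $c(m)$ be the number of typical tuples with the same $F$-sequence as $m$. Gibbs' inequality gives
\[
H(M_J)+\E\ln c(M_J)\le\ln\sum_mc(m).
\]
The default index contributes negligibly. With (a), we get $\bar H(M_J|F\text{-sequence})\le h_K-H(F)/N$, which proves (c).
\end{IEEEproof}

\begin{lemma}\label{lem:complete}
Let $M_i$ satisfy Lemma~\ref{lem:quant}(a). Let $W_i$ be a function of $M_i$ with $\bar H(W_i)\le R_0+\epsilon$, where $R_0\le R$. Suppose that for every $J$ and $U\subsetneq J$, with $T=J\setminus U$,
\begin{equation}\label{eq:complete}
\bar H(W_T|M_U)\ge h_K-h_u-t(R-R_0)-\epsilon .
\end{equation}
Then there is a code of rate $R+O(\epsilon)$ from which, with high probability, every set $S$ recovers $W_S$, and every set $S$ of size at least $K$ recovers $M_S$.
\end{lemma}
\begin{IEEEproof}
Over many blocks, description $i$ carries $W_i$, compressed losslessly, and a random bin index of $M_i$ of rate $R-R_0+4\epsilon$. We have
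\[
\bar H(M_T|M_U,W_J)=\bar H(M_J)-\bar H(M_U)-\bar H(W_T|M_U).
\]
So (\ref{eq:complete}) implies the Slepian--Wolf conditions for every $J$. A larger set decodes each of its $K$-subsets.
\end{IEEEproof}

\begin{IEEEproof}[Proof of achievability in Theorem~\ref{th:one}]
Split the source into $L$ equal segments. Encode each by Lemma~\ref{lem:quant}, with $N=1$ and no $G_i$. Let $W_i$ be the index of description $i$ on segment $i$, and let $R_0=h_1/L\le R$. The segments are independent, so $\bar H(W_T|M_U)=\frac tL(h_{u+1}-h_u)$ up to $O(\epsilon)$.

Put $x_a=\iota_a-\iota_{a-1}$, a decreasing sequence. Condition (\ref{eq:complete}) becomes
\[
\iota_u-\tfrac uK\iota_K\ge\tfrac{K-u}L(x_1-x_{u+1}).
\]
For $u=0$ both sides vanish. For $u\ge1$ it follows from
\[
K\iota_u-u\iota_K=\sum_{a\le u<b\le K}(x_a-x_b)\ge(K-u)(x_1-x_{u+1}).
\]
A set of $t<K$ descriptions gets distortion $D_1$ on $t$ segments and $1$ on the others. A set of $t\ge K$ descriptions gets $D_t$.
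\end{IEEEproof}

\section{Receiving Several Descriptions}\label{sec:many}
For $j<K$, define
\[
\theta=\frac{D_1-D_L}{L(L-1)},\qquad
\underline d_j=1-\frac jL(1-D_1)-j(j-1)\theta .
\]
Theorem~\ref{th:one} gives $d_j^*\le\underline d_j+j(j-1)\theta$. We now show that the pair term $j(j-1)\theta$ is essentially all that can be gained, and that at high resolution it can be gained.

\subsection{A Lower Bound}
\begin{theorem}\label{th:many}
Under (\ref{eq:regime}), $d_j^*\ge\underline d_j$ for $1\le j\le K-2$. For $j=K-1\ge2$, we have $d_j^*\ge\underline d_j-(L-j)\theta$.
\end{theorem}
\begin{IEEEproof}
Take an optimal sequence, and pass to a subsequence along which every $m_T(s)$ converges at all rational $s>0$. Let $m_T^+$ be the limit of these limits as $s\downarrow0$. Choose $s_n\to0$ so slowly that $m_T(s_n)\to m_T^+$ for all $T$. Put $Z^*=Z_{s_n}$ and $F_T=\E[X|C_T,Z^*]$. Then $d_T\ge1-\|F_T\|^2$.

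Since $I(X;Z^*)=o(n)$, the covering lemma over many blocks replaces $Z^*$ by an index of rate $o(1)$, while preserving the errors of all the $F_T$ up to $o(1)$. Appending this index to every description gives another optimal sequence. So Theorem~\ref{th:one} yields
\begin{equation}\label{eq:pinned}
\begin{split}
\textstyle\sum_i\|F_{\{i\}}\|^2&\le1-D_1+o(1),\\
\|F_{[L]}\|^2&\le1-D_L+o(1).
\end{split}
\end{equation}

Suppose that $I(C';X|C_S,Z^*)=o(n)$ for some variable $C'$. Apply (\ref{eq:immse}) to a fresh observation of $X$, with and without $C'$. For each fixed $s>0$ this gives
\[
\mmse(X|C_S,Z^*,C')\ge m_S(s_n+s)-o(1).
\]
Letting $s\downarrow0$ shows that $\E[X|C_S,Z^*,C']\approx F_S$.

Now let $|T\cup T'|\le K$ and $S=T\cap T'$. Draw $C'$ from the conditional law of $C_{T'\setminus S}$ given $(C_T,Z^*)$, independently of $X$. By Lemma~\ref{lem:struct}(a),
\[
I(C';X|C_S,Z^*)\le I(C_T;C_{T'}|C_S)+I(X;Z^*)=o(n).
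\]
It follows that $\E[F_T|C_{T'},Z^*]\approx F_S$, and hence
\begin{equation}\label{eq:hoeff}
\ip{F_T}{F_{T'}}=\|F_{T\cap T'}\|^2+o(1).
\end{equation}

Let $\varphi_t$ be the limit of $\avg_{|T|=t}\|F_T\|^2$, and put $\chi_t=(1-D_L-\varphi_t)/(L-t)$. Fix $S$ of size $a$, and form the Hoeffding differences
\begin{align*}
\delta_i&=F_{S\cup\{i\}}-F_S,\\
\delta_{ik}&=F_{S\cup\{i,k\}}-F_S-\delta_i-\delta_k\qquad(i,k\notin S).
\end{align*}
By (\ref{eq:hoeff}), the $\delta_i$ are asymptotically orthogonal if $a\le K-2$. The $\delta_i$ and $\delta_{ik}$ together are asymptotically orthogonal if $a\le K-4$. Each such vector $\delta$ has $\ip{F_{[L]}-F_S}{\delta}=\|\delta\|^2+o(1)$. Bessel's inequality, averaged over $S$, gives
\begin{multline*}
(L-a)(\varphi_{a+1}-\varphi_a)+\tbinom{L-a}2(\varphi_{a+2}-2\varphi_{a+1}+\varphi_a)\\
\le1-D_L-\varphi_a
\end{multline*}
for $a\le K-4$. The same holds without the second term for $a\le K-2$. These inequalities rearrange to
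\begin{align*}
\chi_a-2\chi_{a+1}+\chi_{a+2}&\ge0\quad(a\le K-4),\\
\chi_{a+1}&\ge\chi_a\quad(a\le K-2).
\end{align*}
We have $\chi_0=(1-D_L)/L$, and (\ref{eq:pinned}) gives $\chi_1-\chi_0\ge\theta$. Thus $\chi_j\ge\chi_0+j\theta$ for $j\le K-2$, and $\chi_{K-1}\ge\chi_0+(K-2)\theta$. The theorem follows, because $1-\varphi_j=D_L+(L-j)\chi_j$ and $\underline d_j=D_L+(L-j)(\chi_0+j\theta)$.
\end{IEEEproof}

\subsection{Using the Source as a One-Time Pad}
\begin{theorem}\label{th:pad}
Fix $2\le K<L$ and the ratio $\beta/\alpha\in(0,1/L)$, and let $\alpha\to0$. There are optimal sequences whose limiting distortions are at most $\underline d_j+o(D_1)$ for all $j<K$, and $D_j$ for all $j\ge K$. Hence, for $1\le j\le K-2$,
\[
d_j^*=1-\frac jL(1-D_1)-\frac{j(j-1)}{L(L-1)}(D_1-D_L)+o(D_1).
\]
\end{theorem}
Here $D_1$ and $D_1-D_L$ are both of order $\alpha$. The rate is exactly $R$ for each small $\alpha$, and not only in the limit.

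In the construction, every source sample has an \emph{owner} $o$, whose description reveals $Y_o$. The refinements $Y_i-rY_o$ of the other descriptions are positively correlated, so revealing them would waste rate. The owner therefore adds masks that decorrelate them and sum to zero. Each pair $(o,i)$ must learn only its masked refinement, as in private simultaneous computation \cite{FKN}. We arrange this by K\"orner--Marton coding \cite{KM}, with a pad taken from source samples that no $K$ owners know completely.

\begin{IEEEproof}
Fix a small $\eta>0$, then a large integer $\ell$, then a large prime $p$. The terms $O(1)$ below may depend on these, but not on $\alpha$. Put $\tau=\eta\sqrt\alpha$.

\emph{Step 1: a band-limited quantizer.} Let $\kappa$ be the probability density proportional to $(\sin(x/2)/x)^4$. It has finite variance $\sigma_\kappa^2$, and its Fourier transform is supported in $[-2,2]$. Let $\mathsf Q(y)=k\in\mathbb Z$ with probability $\kappa(k-y/\tau)$. As in Widrow's quantization theorem \cite{Wid}, Poisson summation shows that these probabilities sum to one, that the mean is $y/\tau$, and that the variance is $\sigma_\kappa^2$. For independent uses it also gives
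\begin{equation}\label{eq:widrow}
\Pr\{\mathsf Q(y)-\mathsf Q(y')=k\}=(\kappa*\kappa)\big(k-(y-y')/\tau\big).
\end{equation}
This depends on $y,y'$ only through $y-y'$.

\emph{Step 2: the letter.} A letter has $N=L\ell+L^2(L-1)$ samples. Each description owns $\ell$ \emph{payload} samples. Each ordered pair $(o,i)$ of distinct descriptions has $L$ \emph{key} samples, one owned by each description.

Let $A_i$ be the values of $Y_i$ on the $N/L$ samples owned by $i$. Let $\hat A_i$ be a finite-valued quantization of $A_i$, with mean squared error at most $\tau^2$ per entry and entropy at most $\frac N{2L}\ln\frac1\alpha+O(1)$.

On a payload sample of $o$, the variables $Y_i-rY_o$, $i\ne o$, are independent of $Y_o$ and have covariance $\alpha I+r\alpha\mathbf 1\mathbf 1^T$. The owner draws Gaussian masks $(\xi_i)_{i\ne o}$ with covariance $r\alpha((L-1)I-\mathbf 1\mathbf 1^T)$. They sum to zero, and the variables
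\[
\zeta_i=Y_i-rY_o+\xi_i
\]
are independent, with variance at most $L\alpha$. Description $i$ forms $\mathsf Q(Y_i)$, and description $o$ forms $\mathsf Q(rY_o-\xi_i)$.

On the key samples of $(o,i)$, indexed by their owners $k$, put
\[
\omega_i=rY_i^{(i)}+\sum_{k\ne i}Y_i^{(k)},\qquad
\omega_o=rY_o^{(o)}+\sum_{k\ne o}Y_o^{(k)}.
\]
On each sample, the contribution to $\omega_i-\omega_o$ is uncorrelated with the owner's value $Y_k^{(k)}$. The difference has variance at most $2L\alpha$. Description $i$ forms $\mathsf Q(\omega_i)$, and description $o$ forms $\mathsf Q(\omega_o)$.

Reduce all these integers modulo $p$. For the pair $(o,i)$, description $o$ now holds a vector $a_{oi}\in\mathbb F_p^{\ell+1}$, and description $i$ holds a vector $b_{oi}$. Put $\Delta_{oi}=b_{oi}-a_{oi}$. Let $G_i$ consist of $\hat A_i$ and the $2(L-1)$ vectors held by $i$. It is obtained from $Y_i$ through a private channel.

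\emph{Step 3: two properties.} First, by (\ref{eq:widrow}), all the $\hat A_i$ and $\Delta_{oi}$ are mutually independent. The $\Delta_{oi}$ have a common entropy $H_\Delta$. It is bounded independently of $p$ and $\alpha$, since the integer differences have bounded variance. Choose $p$ so that $\ln p$ exceeds this bound by more than $2$.

Second, fix $J$ and a pair $(o,i)$. Some key sample of the pair has its owner outside $J$. So given $A_J$ and $\omega_i-\omega_o$, the variable $\omega_o/\tau$ is Gaussian with variance tending to infinity. Shifting it by $1$ changes its law by $o(1)$ in total variation. This shifts both key entries by $1$ and leaves their difference fixed. Hence the key entry of $a_{oi}$, or of $b_{oi}$, has entropy $\ln p-o(1)$ given $A_J$ and the key entry of $\Delta_{oi}$.

All the other entries and pairs use other samples. So for small $\alpha$, each of $a_{oi},b_{oi}$ has entropy above $H_\Delta+1$ given $\hat A_J$, $\Delta_{oi}$ and the vectors of all the other pairs.

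\emph{Step 4: hashing.} We have $H(G_J)\le\frac{KN}{2L}\ln\frac1\alpha+O(1)<Nh_1$ for small $\alpha$. So Lemma~\ref{lem:quant}(c) transfers the entropies of Step 3 that involve only $G_J$ to the block code, up to $O(\epsilon)$.

Take many independent blocks. For each pair, draw a uniformly random $\mathbb F_p$-linear map $\Lambda_{oi}$ of rate $H_\Delta/N+2\epsilon$. We use two standard facts \cite{KM,BBCM}. If the rate of such a map exceeds the entropy of an i.i.d.\ input, the input can be recovered from the output. If the rate is below the conditional entropy of the input given some side information, the output asymptotically has full entropy rate given that side information.

Let $W_i$ consist of the $\hat A_i$-sequence and the images, under the respective maps, of the vector sequences held by $i$. Then $\bar H(W_i)\le R_0+O(\epsilon)$, where
\[
NR_0=H(\hat A_i)+2(L-1)H_\Delta .
\]
From $W_o$ and $W_i$, a receiver computes $\Lambda_{oi}\Delta_{oi}$ and decodes $\Delta_{oi}$.

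To bound $\bar H(W_J)$ from below, use the chain rule in the following order. The $\hat A_i$, $i\in J$, and the $K(K-1)$ images $\Lambda_{oi}\Delta_{oi}$ with $o,i\in J$ come first. By the first property, they contribute $[KH(\hat A_i)+K(K-1)H_\Delta]/N$. There remains one image for each of the $2K(L-1)-K(K-1)$ pairs that meet $J$. By the second property, each contributes $H_\Delta/N$. In total,
\[
\bar H(W_J)\ge KR_0-O(\epsilon).
\]
We fix maps for which this and the decoding hold for all $J$.

This is (\ref{eq:complete}) for $U=\emptyset$. For $U\ne\emptyset$, the right side of (\ref{eq:complete}) is negative when $\alpha$ is small, because $h_K-h_u=O(1)$ and
\[
R-R_0\ge\Big(\frac1{2K}-\frac1{2L}\Big)\ln\frac1\alpha-O(1).
\]
Lemma~\ref{lem:complete} with $\epsilon\to0$ now gives an optimal sequence, with distortion $D_j$ for $j\ge K$.

\emph{Step 5: distortion.} Since the masks sum to zero, on a payload sample of $o$ we have
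\[
\E[X|Y_1,\dots,Y_L]=(1-D_1)Y_o+c\sum_{i\ne o}\zeta_i ,
\]
where $c=1/(\alpha+(1-\beta)L)$. The terms are independent, and each $c\zeta_i$ has variance $(D_1-D_L)/(L-1)$. Keeping $Y_o$ and $j-1$ of the $\zeta_i$ therefore leaves the error
\[
D_1-(j-1)\frac{D_1-D_L}{L-1}.
\]
A set of $j$ descriptions does this on a fraction $j/L$ of the payload samples, and outputs zero on the other payload samples. The resulting average is $\underline d_j$.

In place of $Y_o$, the receiver uses $\hat A_o$. In place of $\zeta_i$, it uses $\tau$ times the representative in $(-p/2,p/2)$ of the entry of $\Delta_{oi}$. For large $p$, uniformly in $\alpha$, these replacements have mean squared error $O(\eta^2\alpha)$. They add $O(\eta\alpha)$ to the distortion. On key samples the receiver uses only the owner's value, which adds $O(\alpha/\ell)$. These last constants depend only on $L$. Since $\eta$ and $\ell$ are arbitrary, the excess over $\underline d_j$ is $o(\alpha)$. Theorem~\ref{th:many} gives the matching lower bound.
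\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
When both constraints are strictly active, an optimal $K$-or-$L$ code can degrade gracefully, but at a slope set by $L$, whereas aliasing has a slope set by $K$. The best single description is worth exactly $1/L$ of an unbinned PPR codeword. At high resolution, pairs of descriptions can also share out almost the whole remaining improvement, from $D_1$ to $D_L$, at no cost in rate.

The exact value of $d_j^*$ for $2\le j<K$ at finite resolution remains open. So do its second-order term for $j=K-1\ge2$, and the rate needed to go below $d_1^*$.

\begin{thebibliography}{99}
\bibitem{MOZ} A. Mashiach, J. {\O}stergaard and R. Zamir, ``Sampling versus random binning for multiple descriptions of a bandlimited source,'' arXiv:1311.4634, 2013.
\bibitem{PPR} S. S. Pradhan, R. Puri and K. Ramchandran, ``$n$-channel symmetric multiple descriptions, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
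\bibitem{WV} H. Wang and P. Viswanath, ``Vector Gaussian multiple description with two levels of receivers,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{SSC} L. Song, S. Shao and J. Chen, ``A lower bound on the sum rate of multiple description coding with symmetric distortion constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, pp. 7547--7567, 2014.
\bibitem{TMD} C. Tian, S. Mohajer and S. N. Diggavi, ``Approximating the Gaussian multiple description rate region under symmetric distortion constraints,'' arXiv:0810.3631, 2008.
\bibitem{TC} C. Tian and J. Chen, ``New coding schemes for the symmetric $K$-description problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{AW} E. Ahmed and A. B. Wagner, ``Erasure multiple descriptions,'' arXiv:1002.2971, 2010.
\bibitem{Oz} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol. 59, 1980.
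\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}. Springer, 2001, ch. 8.
\bibitem{Mon} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
\bibitem{Eld} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Relat. Fields}, vol. 176, 2020.
\bibitem{VKG} R. Venkataramani, G. Kramer and V. K. Goyal, ``Multiple description coding with many channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{FKN} U. Feige, J. Kilian and M. Naor, ``A minimal model for secure computation,'' in \emph{Proc. STOC}, 1994.
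\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{Wid} B. Widrow, I. Koll\'ar and M.-C. Liu, ``Statistical theory of quantization,'' \emph{IEEE Trans. Instrum. Meas.}, vol. 45, 1996.
\bibitem{BBCM} C. H. Bennett, G. Brassard, C. Cr\'epeau and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.
\end{thebibliography}
\end{document}
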